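\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\alibi}{L^{\star}}
\newcommand{\wM}{\widetilde M}
\newcommand{\cK}{\mathcal K}

\title{Low-Discrepancy Positional Masks:\\ Optimal Binary Block Approximation of the ALiBi Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention with Linear Biases (ALiBi) multiplies attention weights by the matrix $(e^{-|i-j|/\sigma})$. Wolfson and Wagner approximated this matrix, on a context of length $n$, by the mean of $s$ contiguous block-diagonal binary masks. Their error is of order $\sqrt{\log n/s}$ in the max-norm and $\sigma\sqrt{\log n/s}$ in the spectral norm. We determine the optimal rates. With $\Lambda=\ln(2\min\{s,\sigma\})$, the best max-norm error on long contexts is $\Theta(\Lambda/s)$ for all $s$, and the best spectral error is $\Theta(\sigma\sqrt\Lambda/s)$ for all $s\le(2\sigma)^\sigma$. One efficiently computable family of masks attains both rates for every $n$, with blocks of size at most $\sigma\ln s+O(\sigma)$. The number of masks needed for a given accuracy therefore drops almost quadratically and no longer depends on the context length. The same saving applies to the reduction from ALiBi-biased attention to unbiased attention on short windows.
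\end{abstract}

\section{Introduction}

A transformer can be made to favor nearby tokens in a soft way or in a hard way. A \emph{bias} discounts the attention weight of two tokens according to their distance. The standard example is ALiBi \cite{PSL22}, whose discount is exponential with a bandwidth $\sigma$. A \emph{mask} either keeps a weight or deletes it. A particularly simple mask cuts the context into consecutive blocks and lets attention act within each block.

Wolfson and Wagner \cite{WW26} showed that the first mechanism can be simulated by the second. They hashed token positions with the random binning scheme of Rahimi and Recht \cite{RR07}, and proved that the mean of $s$ independent masks obtained in this way converges to the ALiBi matrix. Their theorem uses about $\varepsilon^{-2}\log n$ masks for entrywise accuracy $\varepsilon$, and about $\sigma^2\varepsilon^{-2}\log n$ masks for spectral accuracy $\varepsilon$. To our knowledge these are the best bounds available. Each mask costs a pass over the context, so we ask how many masks are really needed.

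Our main structural result, Theorem~\ref{thm:main}, shows that the two numbers can be reduced to $\varepsilon^{-1}$ and $\sigma\varepsilon^{-1}$, up to logarithmic factors that do not involve $n$. Theorem~\ref{thm:lower} gives matching lower bounds, including the logarithmic factors. Our algorithmic result, Theorem~\ref{thm:alg}, transfers the improvement to the computation of attention.

Conceptually, we treat the choice of masks as a problem in planar discrepancy theory. A block $[a,b]$ is a point $(a,b)$ in the plane, and an entry of the sum of the masks counts the points in a quadrant. We therefore choose all the blocks together, and sort them into masks only at the end. Technically, the main difficulty is the spectral norm. A generic low-discrepancy set controls each entry of the error, but the errors can add up coherently across scales and across distances from the diagonal. We use a periodic rounding scheme with short-range dependence, and prove that these contributions are almost orthogonal.

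\section{Our Results in Detail}\label{sec:results}

We keep the notation of \cite{WW26}. The spectral norm is $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, the largest absolute entry is $\norm{\cdot}_{\max}$, and the largest Euclidean row norm is $\norm{\cdot}_{2,\infty}$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\lesssim$, are universal. Intervals of positions are intervals of integers.

\textbf{ALiBi and masks.}
Fix $\sigma\ge1$. This covers the bandwidths used in \cite{PSL22}; the easier case $\sigma<1$ is treated in Remark~\ref{rem:small}. The $n\times n$ ALiBi matrix is $\alibi_{ij}=\phi^{|i-j|}$, where $\phi=e^{-1/\sigma}$. A partition of $\{1,\dots,n\}$ into intervals, called blocks, defines a \emph{block mask} $M$: the entry $M_{ij}$ is $1$ if $i,j$ share a block and $0$ otherwise. For a number of masks $s\ge1$, put
\[
\Lambda=\ln\bigl(2\min\{s,\sigma\}\bigr).
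\]

\begin{theorem}\label{thm:main}
For all $n,s\ge1$ there are block masks $M_1,\dots,M_s$ whose mean $\wM=\frac1s\sum_rM_r$ has the following properties.
\begin{itemize}
\item Spectral norm:
\begin{equation}\label{eq:spec}
\norm{\alibi-\wM}\le \varepsilon_2:=C\,\frac{\sigma\sqrt\Lambda+\sqrt{\sigma\ln s}}{s}.
\end{equation}
\item Max-norm:
\begin{equation}\label{eq:max}
\norm{\alibi-\wM}_{\max}\le \varepsilon_\infty:=C\,\frac{\Lambda}{s}.
\end{equation}
\item Largest block:
\begin{equation}\label{eq:block}
b_{\max}\le\sigma(\ln s+18).
\end{equation}
\end{itemize}
A randomized algorithm whose output always satisfies these bounds finds the masks with $\mathrm{poly}(s,\sigma)+O(ns)$ expected real arithmetic operations.
\end{theorem}

\begin{theorem}[optimality]\label{thm:lower}
Let $n\ge\sigma(\ln s+10)$. The mean $\wM$ of any $s$ block masks satisfies
\[
\norm{\alibi-\wM}\ge c\,\frac{\sigma\sqrt\Lambda}{s}
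\qquad\text{and}\qquad
\norm{\alibi-\wM}_{\max}\ge c\,\frac{\Lambda}{s}.
\]
If $s\le\sigma/4$, then even an arbitrary real linear combination of $s$ block masks has spectral error at least $c\sigma/s$ and max-norm error at least $c/s$.
\end{theorem}

Thus \eqref{eq:max} is optimal for all $s$ and $\sigma$. The bound \eqref{eq:spec} is optimal for all $s\le(2\sigma)^\sigma$, where its first term dominates. For larger $s$ the second term cannot be dropped (Remark~\ref{rem:huge}). The leading term of \eqref{eq:block} is optimal as well. Indeed, if $b_{\max}<n$ then the max-norm error is at least $\phi^{b_{\max}}$, so \eqref{eq:max} forces $b_{\max}\ge\sigma\ln(s/(C\Lambda))$. Table~\ref{tab} compares the bounds. Dependence between the masks is essential: the mean of $s$ independent unbiased masks has entries with standard deviation of order $s^{-1/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
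\toprule
 & Spectral error & Max-norm error & Block size\\
\midrule
\cite[Theorem 2.1]{WW26} & $O(\sigma\sqrt{\log n/s})$ & $O(\sqrt{\log n/s})$ & $3\sigma\ln s+O(\sigma)$\\
Theorems \ref{thm:main} and \ref{thm:lower} & $\Theta(\sigma\sqrt\Lambda/s)$ & $\Theta(\Lambda/s)$ & $\sigma\ln s+O(\sigma)$\\
\bottomrule
\end{tabular}
\caption{The first row holds with constant probability for $s\ge\log n$. The spectral entry of the second row assumes $s\le(2\sigma)^\sigma$.}\label{tab}
\end{table}

\textbf{Attention.}
For queries, keys and values $Q,K,V\in\R^{n\times d}$, let $P$ be the row-wise softmax of $QK^\top/\sqrt d$, either causal or non-causal. The ALiBi-biased output is
\[
T^\star_{ij}=\frac{\sum_kP_{ik}\alibi_{ik}V_{kj}}{\sum_kP_{ik}\alibi_{ik}},
\]
and $\widetilde T^\star$ is the same expression with $\wM$ in place of $\alibi$. As in \cite{WW26}, the conditioning of an instance is measured by $\beta_P^\star=\min_i\sum_kP_{ik}\alibi_{ik}$.

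\begin{theorem}[uniform approximation of attention]\label{thm:alg}
Fix the masks of Theorem~\ref{thm:main}. For every instance $(Q,K,V)$:
\begin{enumerate}
\item $\widetilde T^\star$ can be computed in time $O(nd\sigma s)$ from unbiased attention operations on the blocks.
\item With $\Delta_P=\min\{\varepsilon_\infty,\varepsilon_2\norm P_{2,\infty}\}$, we have $\norm{T^\star-\widetilde T^\star}_{\max}\le\frac{2\Delta_P}{\beta^\star_P}\norm V_{\max}$.
\end{enumerate}
\end{theorem}

Reaching $\Delta_P\le\varepsilon<1$ on all instances thus takes time $O(nd\sigma\varepsilon^{-1}\ln(2\min\{\sigma,\varepsilon^{-1}\}))$. The corresponding bound in \cite[Theorem 2.2]{WW26} is $nd\sigma\varepsilon^{-2}\log n$ times a further logarithmic factor.

\section{Low-Discrepancy Masks}\label{sec:upper}

This section proves Theorem~\ref{thm:main}. We construct partitions of all of $\Z$ and bound the error as an operator on $\ell^2(\Z)$. Restricting to $\{1,\dots,n\}$ increases neither the norms nor the block sizes.

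\subsection{Masks via Interval Counting}

For a function $F$ on $\{(i,j)\in\Z^2:i\le j\}$, let
\[
\nabla F(a,b)=F(a,b)-F(a-1,b)-F(a,b+1)+F(a-1,b+1).
\]
Call $F$ a \emph{count function of width $B$} if it is integer-valued, satisfies $\nabla F\ge0$, and vanishes whenever $j-i\ge B$. Our target $s\phi^{j-i}$ has mixed difference $s(1-\phi)^2\phi^{b-a}$. The following is an integral form of a standard decomposition of Monge-type matrices \cite{RW95,CDW18}.

\begin{lemma}\label{lem:count}
Let $F$ be a count function of width $B$, and form the multiset with $\nabla F(a,b)$ copies of each interval $[a,b]$. Its members have size less than $B+1$, and exactly $F(i,j)$ of them contain $[i,j]$. If $F(i,i)=s$ for all $i$, the multiset splits into $s$ partitions of $\Z$.
\end{lemma}
\begin{proof}
We have $\nabla F(a,b)=0$ for $b-a\ge B$, and $\sum_{a\le i,\,b\ge j}\nabla F(a,b)$ telescopes to $F(i,j)$. If the diagonal is $s$, then $s-F(i,i+1)$ intervals end at $i$, and equally many start at $i+1$. Match them arbitrarily. This links the intervals into chains, each of which partitions $\Z$. There are $F(0,0)=s$ chains.
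\end{proof}

We first build a count function $F_0$ close to the target. Its diagonal is corrected in Section~\ref{sec:repair}.

\subsection{Interval Counts for ALiBi via Dependent Thinning}

Our basic operation selects a fraction $p$ of an ordered list of items. It has bounded error on every prefix, and errors on prefixes of very different lengths are independent. Below, $\psi(m)$ is the number of items selected among the first $m$.

\begin{lemma}\label{lem:thin}
For $p\in[1/4,1/2]$ there is a random function $\psi:\Z_{\ge0}\to\Z_{\ge0}$, called a \emph{$p$-thinning}, with error $\xi(m)=\psi(m)-pm$, such that:
\begin{enumerate}
\item[(a)] $\psi(0)=0$, $\psi(8)\le4$, and all increments of $\psi$ lie in $\{0,1\}$.
\item[(b)] $|\xi(m)|\le5$ and $\E\xi(m)=0$ for all $m$.
\item[(c)] For each $m$, the restrictions of $\psi$ to $[0,m]$ and to $[m+16,\infty)$ are independent.
\item[(d)] If the fixed integers $m_1,\dots,m_w\ge0$ take each value at most $\ell$ times, and the fixed reals $y_j$ satisfy $|y_j|\le10$, then $\E\bigl(\sum_jy_j\xi(m_j)\bigr)^2\lesssim w\ell$.
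\end{enumerate}
\end{lemma}
\begin{proof}
Independently for each $u\ge0$, let $\psi(8u)\in\{\lfloor8up\rfloor,\lceil8up\rceil\}$ have mean $8up$. Then $\psi(8u+8)-\psi(8u)$ lies in $(8p-2,8p+2)\subseteq(0,6)$. Put the items $8u+1,\dots,8u+8$ in an independent uniformly random order, and select the first $\psi(8u+8)-\psi(8u)$ of them. This gives (a) and $\E\psi(m)=pm$.

For $8u\le m<8u+8$ we have $\psi(8u)\le\psi(m)\le\psi(8u+8)$, so $|\xi(m)|\le8p+1\le5$. Moreover, $\psi(m)$ depends only on $\psi(8u)$, $\psi(8u+8)$ and the $u$-th order, which gives (c). In (d), the pair $(j,j')$ contributes to the expanded square only if $|m_j-m_{j'}|<16$. There are at most $31w\ell$ such pairs.
\end{proof}

\textbf{Windows.}
Let $w\in\{1,2,4,\dots\}$ be least with $w\ge\sigma\ln2$. Then $w<1.4\sigma$ and $\theta:=\phi^w\in(1/4,1/2]$. Put
\[
W_k=((k-1)w,\,kw],\qquad N_k=s\theta^k .
\]
On $W_k$ we have $N_k\le s\phi^j<4N_k$. Our multiset of intervals will be invariant under translation by $w$, so we only describe the intervals whose left endpoint is in $W_0$.

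\textbf{Right endpoints.}
We define $f(j)$ for $j>-w$. For $j\ge0$ it will be the number of intervals containing $[0,j]$. Draw a $\theta$-thinning $\psi$ with error $\xi$, and set
\[
\psi^\circ(m)=\min\{\psi(m),\max\{m-1,0\}\},\qquad \xi^\circ(m)=\psi^\circ(m)-\theta m .
\]
The increments of $\psi^\circ$ lie in $\{0,1\}$. By (a), $\psi^\circ(m)=\psi(m)$ for $m\ge8$. For $m<8$ both $\psi^\circ(m)$ and $\theta m$ lie in $[0,4]$. Hence $|\xi^\circ|\le5$. Define
\[
f(j)=\lfloor s\phi^j\rfloor+10\quad(j\in W_0),\qquad f(j+w)=\psi^\circ(f(j))\quad(j>-w),
\]
and let $g(j)=f(j)-s\phi^j$.

\textbf{Left endpoints.}
Halve $W_0$ repeatedly. The resulting dyadic intervals of size $w2^{-r}$ are said to have \emph{level} $r$. Let $\mu$ be the probability measure on $W_0$ with $\mu(\{a\})\propto\phi^{-a}$. An interval $I$ of level $r$ has $2^{-r-2}\le\mu(I)\le2^{-r+2}$. If $I$ has left half $I^-$ and right half $I^+$, then
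\[
p_I:=\frac{\mu(I^-)}{\mu(I)}=\frac{\phi^{|I|/2}}{1+\phi^{|I|/2}}\in[1/3,1/2].
\]
For each such $I$ draw an independent $p_I$-thinning $\psi_I$, with error $\xi_I$. For $j>-w$ define
\[
c_{W_0}(j)=f(j)-f(j+w),\qquad c_{I^-}(j)=\psi_I(c_I(j)),\qquad c_{I^+}(j)=c_I(j)-c_{I^-}(j).
\]
For $j\ge0$, $c_I(j)$ will count the intervals that start in $I$ and reach $j$. Finally, set
\begin{equation}\label{eq:F0}
F_0(i,j)=f(j+w)+\sum_{a\in W_0,\ a\le i}c_{\{a\}}(j)\qquad(i\in W_0,\ j>-w),
\end{equation}
and extend by $F_0(i+w,j+w)=F_0(i,j)$. The few values with $j<i$ are used only in the analysis.

\begin{lemma}\label{lem:track}
The following hold for every outcome of the thinnings.
\begin{enumerate}
\item[(a)] $|g(j)|\le10$ and $|c_I(j)-\mu(I)(1-\theta)s\phi^j|\le20$.
\item[(b)] $f(j)=0$ for $j\ge\sigma\ln s+11w$.
\item[(c)] $F_0$ is a count function of width $\sigma\ln s+12w$.
\item[(d)] On $W_k$, the function $f$ takes each value $O(1+w/N_k)$ times. If $I$ has level $r$, then $c_I$ takes each value $O(1+w2^r/N_k)$ times there.
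\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|g|\le10$ on $W_0$, and
\begin{equation}\label{eq:rec}
g(j+w)=\theta g(j)+\xi^\circ(f(j))
\end{equation}
preserves this bound. The error of $c_{W_0}$ is $g(j)-g(j+w)$, which is at most $20$ in absolute value. Passing to a half multiplies the error by at most $2/3$ and adds at most $5$.

(b) By (a), $f(j)\le11$ for $j\ge\sigma\ln s$. Each application of $\psi^\circ$ strictly decreases a positive integer.

(c) The function $f$ is nonincreasing on $W_0$, and $f(1)\le s+10=f(0)$ by (a). Since $\psi^\circ$ is monotone, induction shows that $f$ is nonincreasing everywhere. The maps $m-\psi^\circ(m)$, $\psi_I(m)$ and $m-\psi_I(m)$ are nonnegative and nondecreasing, so every $c_I$ is nonnegative and nonincreasing. From \eqref{eq:F0} we get $F_0(0,j)=f(j)$, and hence $F_0(-w,j)=f(j+w)$. So \eqref{eq:F0} also holds for $i=-w$. It follows that $\nabla F_0(a,b)=c_{\{a\}}(b)-c_{\{a\}}(b+1)\ge0$ for $a\in W_0$. The width follows from (b) and $0\le F_0(i,j)\le f(j)$ for $i\in W_0$.

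(d) On $W_k$, consecutive values of $s\phi^j$ differ by at least $N_k(1-\phi)\gtrsim N_k/w$. Now apply (a).
\end{proof}

\subsection{Approximation in Matrix Norms}

Let $E(i,j)=F_0(i,j)-s\phi^{j-i}$. We expand $E$ into rank-one terms. Put
\[
\lambda_I(i)=\frac{\mu(\{a\in I:a\le i\})}{\mu(I)},\qquad \tau_I=\lambda_{I^-}-\lambda_{I^+},\qquad G_I(j)=\xi_I(c_I(j)).
\]
The function $\tau_I$ is supported in $I$ and takes values in $[0,1]$. Since $\lambda_I=p_I\lambda_{I^-}+(1-p_I)\lambda_{I^+}$,
\begin{equation}\label{eq:split}
\lambda_{I^-}(i)c_{I^-}(j)+\lambda_{I^+}(i)c_{I^+}(j)=\lambda_I(i)c_I(j)+\tau_I(i)G_I(j).
\end{equation}
Write $\lambda(i)=\lambda_{W_0}(i)=(\phi^{-i}-\theta)/(1-\theta)$, so that $\phi^{j-i}=\lambda(i)\phi^j+(1-\lambda(i))\phi^{j+w}$. Summing \eqref{eq:split} over all dyadic $I$ with $|I|\ge2$ gives
\begin{equation}\label{eq:expand}
E(i,j)=\lambda(i)g(j)+(1-\lambda(i))g(j+w)+\sum_I\tau_I(i)G_I(j)\qquad(i\in W_0,\ j>-w).
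\end{equation}

Let $\mathcal F_r$ be generated by $\psi$ and the thinnings of levels less than $r$. Given $\mathcal F_r$, the functions $c_I$ of level $r$ are fixed, and the functions $G_I$ of level $r$ are independent with mean zero. In particular $\E c_I(j)=\mu(I)\E c_{W_0}(j)$. Since $\xi_I(0)=0$, an interval $I$ of level $r$ satisfies
\begin{equation}\label{eq:Gvar}
\E G_I(j)^2\le25\min\{1,\E c_I(j)\}\lesssim\min\{1,\,2^{-r}(s\phi^j+10)\}.
\end{equation}

\begin{lemma}\label{lem:entry}
Let $\Gamma=46+5\min\{\log_2w,\lceil\log_2s\rceil\}$, so that $\Gamma\lesssim\Lambda$. Then always $|E(i,j)|\le\Gamma$. Moreover $\E E(i,j)^2\lesssim\Lambda$.
\end{lemma}
\begin{proof}
The first two terms of \eqref{eq:expand} contribute at most $10$ in total. Each of the $\log_2w$ levels contributes at most $5$. Suppose that $r=\lceil\log_2s\rceil<\log_2w$, and let $I\ni i$ have level $r$. By \eqref{eq:split}, the levels from $r$ onward together contribute $\sum_{a\in I,a\le i}c_{\{a\}}(j)-\lambda_I(i)c_I(j)$. This is a difference of two numbers in $[0,c_I(j)]$, and $c_I(j)\le20+2^{-r+2}\cdot4s\le36$. The first claim follows.

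The contributions of the levels are martingale differences. Hence \eqref{eq:Gvar} gives
\[
\E E(i,j)^2\lesssim1+\sum_{r<\log_2w}\min\{1,2^{-r}s\}\lesssim\Lambda.\qedhere
\]
\end{proof}

We turn to the spectral norm. Let $D$ be the least nonnegative integer with
\begin{equation}\label{eq:D}
s(1-\phi)^2\phi^D<4\Gamma .
\end{equation}
Entries with $j-i<D$ will later be rounded directly. Let $E^{\rm far}$ be the operator on $\ell^2(\Z)$ with entries $E(i,j)$ for $j-i\ge D$ and zero elsewhere.

\begin{proposition}\label{prop:spec}
$\E\norm{E^{\rm far}}\lesssim\sigma\sqrt\Lambda$.
\end{proposition}

We identify each window with $\{1,\dots,w\}$, and $\ell^2(\Z)$ with $\R^w\otimes\ell^2(\Z)$. An operator invariant under translation by $w$ then has the form $\sum_kB_k\otimes U^k$, where $B_k$ is its $W_0\times W_k$ submatrix and $U$ is the unitary shift. For a finite sum $Z=\sum_uB_u\otimes U^{k_u}$, expanding $ZZ^\top$ and $Z^\top Z$ gives
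\begin{equation}\label{eq:TT}
\norm Z^2\le\min\Bigl\{\sum_{u,v}\norm{B_uB_v^\top},\ \sum_{u,v}\norm{B_u^\top B_v}\Bigr\}.
\end{equation}

Let $k_0=\lceil D/w\rceil+1$, let $k_1$ be the largest $k$ with $N_k\ge4^{-12}$, and let $\cK=[k_0,k_1]$. By \eqref{eq:D}, $N_{k_0}\le s\phi^D\lesssim\min\{s,\sigma^3\}$. Therefore
\begin{equation}\label{eq:K}
|\cK|\lesssim\Lambda\lesssim\ln(2w).
\end{equation}
Let $g_k,G_{I,k}\in\R^w$ be the restrictions of $g,G_I$ to $W_k$. By \eqref{eq:expand}, the $W_0\times W_k$ submatrix of $E$ is
\begin{equation}\label{eq:Ek}
E_k=\lambda g_k^\top+(\mathbf1-\lambda)g_{k+1}^\top+\sum_{0\le r<\log_2w}X_{r,k},
\qquad X_{r,k}=\sum_{I\text{ of level }r}\tau_IG_{I,k}^\top .
\end{equation}
The next lemma handles the first two terms, and the two lemmas after it handle the sum.

\begin{lemma}\label{lem:g}
$\E\sum_{k,k'\in[k_0,k_1+1]}|\langle g_k,g_{k'}\rangle|\lesssim w\Lambda$.
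\end{lemma}
\begin{proof}
Let $z_u=(\xi^\circ(f(j)))_{j\in W_u}$. By \eqref{eq:rec}, $g_{k'}=\theta^{k'-k}g_k+\sum_{u=k}^{k'-1}\theta^{k'-1-u}z_u$ for $k\le k'$. Summing geometric series, we bound the sum in the lemma by a constant times
\[
\sum_{k=k_0}^{k_1+1}\norm{g_k}^2+\sum_{k_0\le k\le u\le k_1}|\langle g_k,z_u\rangle| .
\]
The first part is $O(w\Lambda)$.

Fix $k\le u$ in $\cK$, and put $m=\max\{0,\lceil N_{u-1}\rceil-10\}$. By Lemma~\ref{lem:track}(a), $f\ge m$ on $W_0\cup\dots\cup W_{u-1}$, and $f\le m+20$ on $W_u$. Condition on the restriction of $\psi$ to $[m,\infty)$. This fixes $f$ on $W_0\cup\dots\cup W_u$, and hence fixes $g_k$. By Lemma~\ref{lem:thin}(c), it does not change the law of $\psi$ on $[0,m-16]$.

For those $j\in W_u$ with $8\le f(j)\le m-16$ we have $\xi^\circ(f(j))=\xi(f(j))$. By Lemmas~\ref{lem:thin}(d) and~\ref{lem:track}(d), their total contribution to $\langle g_k,z_u\rangle$ has second moment $O(w\ell)$, where $\ell=1+w/N_u$. On the other indices of $W_u$, the function $f$ takes at most $44$ values. So there are $O(\min\{w,\ell\})=O(\sqrt{w\ell})$ of them, and each contributes $O(1)$. Thus
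\[
\E|\langle g_k,z_u\rangle|\lesssim\sqrt w+wN_u^{-1/2}.
\]
Since $\sum_{u\le k_1}N_u^{-1/2}\lesssim1$, the sum over $k\le u$ is $O(\Lambda^2\sqrt w+w\Lambda)$. This is $O(w\Lambda)$ by \eqref{eq:K}.
\end{proof}

Define the \emph{load} of the pair $(r,k)$ as $h(r,k)=\lfloor\log_2N_k\rfloor-r$. On average, about $2^{h(r,k)}$ intervals start in a given $I$ of level $r$ and end in $W_k$. Since $\theta\le1/2$, the load is strictly decreasing in each argument.

\begin{lemma}\label{lem:pairs}
Let $k,k'\in\cK$ and $h=h(r,k)$.
\begin{enumerate}
\item[(i)] $\E\norm{X_{r,k}}^2\lesssim w^2(2^{-r}+2^{-h/2}+w^{-1/2})$.
\item[(ii)] If $k'\ge k+10$ and $h(r,k')\ge0$, then $\E\norm{X_{r,k}X_{r,k'}^\top}\lesssim w^2(2^{-h/2}+w^{-1/2})$.
\item[(iii)] $\E\norm{X_{r,k}}_F^2\lesssim w^2\min\{1,2^h\}$.
\item[(iv)] If $r<r'$, then $\E\norm{X_{r,k}^\top X_{r',k'}}\lesssim w^22^{-r'/2}\min\{1,2^{h/2}\}$.
\end{enumerate}
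\end{lemma}
\begin{proof}
The vectors $\tau_I$ of level $r$ have disjoint supports and squared norms at most $w2^{-r}$. Hence
\[
\norm{X_{r,k}X_{r,k'}^\top}\le w2^{-r}\norm{H},\qquad H_{I,I'}=\langle G_{I,k},G_{I',k'}\rangle,
\]
where $H$ is indexed by the $2^r$ intervals of level $r$. Call an entry of $H$ \emph{free} if its two vectors are independent given $\mathcal F_r$. For such an entry, condition on $\mathcal F_r$ and on $G_{I',k'}$. Lemmas~\ref{lem:thin}(d) and~\ref{lem:track}(d) give $\E H_{I,I'}^2\lesssim w(1+w2^{-h})$. So any collection of free entries has expected Frobenius norm $O(2^rw(2^{-h/2}+w^{-1/2}))$.

All off-diagonal entries are free, and the diagonal entries are at most $25w$ in absolute value. Taking $k'=k$ proves (i).

In (ii), put $x=2^{-r}N_{k'}\ge1$. Lemma~\ref{lem:track}(a) gives $c_I\le16x+20$ on $W_{k'}$ and $c_I\ge2^{-r}N_k/8-20\ge128x-20$ on $W_k$. These ranges are more than $16$ apart. By Lemma~\ref{lem:thin}(c) the diagonal entries are free too, which proves (ii).

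For (iii), write $\norm{X_{r,k}}_F^2=\sum_I\norm{\tau_I}^2\norm{G_{I,k}}^2$ and apply \eqref{eq:Gvar}. Here $s\phi^j+10\lesssim N_k$ on $W_k$, because $k\le k_1$.

For (iv), condition on $\mathcal F_{r'}$. This fixes $X_{r,k}$ and leaves the vectors $G_{I',k'}$ of level $r'$ independent with mean zero. Each column $y$ of $X_{r,k}$ therefore satisfies
\[
\E\bigl[\norm{X_{r',k'}^\top y}^2\mid\mathcal F_{r'}\bigr]\le25w\sum_{I'}\langle y,\tau_{I'}\rangle^2\le25w^22^{-r'}\norm y^2 .
\]
Sum over the columns, apply (iii), and take square roots.
\end{proof}

\begin{lemma}\label{lem:X}
$\E\bigl\lVert\sum_r\sum_{k\in\cK}X_{r,k}\otimes U^k\bigr\rVert\lesssim w\sqrt\Lambda$.
\end{lemma}
\begin{proof}
We group the terms by the smaller of their level and their load. With $k$ ranging over $\cK$, let
\[
Z_r=\sum_{k:\,h(r,k)\ge r}X_{r,k}\otimes U^k\quad(0\le r<\log_2w),\qquad
Z'_h=\sum_{(r,k):\,h(r,k)=h<r}X_{r,k}\otimes U^k\quad(h\in\Z).
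\]
Every term belongs to exactly one group. Within a group the values of $k$ are distinct, so each group has $O(\Lambda)$ terms.

For $Z_r$ use the first bound in \eqref{eq:TT}. There are $O(\Lambda)$ pairs with $|k-k'|<10$. By Lemma~\ref{lem:pairs}(i) and Cauchy--Schwarz, each contributes $O(w^22^{-r/2})$ in expectation, since $h\ge r$ and $w\ge2^r$. To the other pairs apply (ii). The loads in this group are distinct integers that are at least $r$, so
\[
\E\norm{Z_r}^2\lesssim w^2\bigl(\Lambda2^{-r/2}+\Lambda^2w^{-1/2}\bigr).
\]
Using \eqref{eq:K}, we get $\sum_r\E\norm{Z_r}\lesssim w\sqrt\Lambda+w^{3/4}\Lambda\ln(2w)\lesssim w\sqrt\Lambda$.

For $Z'_h$ use the second bound in \eqref{eq:TT}. Each diagonal term contributes $O(w^22^{-|h|/2})$ in expectation. This follows from (i) when $0\le h<r<\log_2w$, and from (iii) when $h<0$. The levels in this group are distinct. By (iv), the off-diagonal terms contribute at most a constant times
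\[
w^2\min\{1,2^{h/2}\}\sum_{\max\{h,0\}\le r<r'}2^{-r'/2}\lesssim w^22^{-|h|/2}.
\]
Hence $\E\norm{Z_h'}\lesssim w\sqrt\Lambda\,2^{-|h|/4}$, and we sum over $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
On $W_0\times W_k$ we have $(k-1)w<j-i<(k+1)w$. So the $k$-th submatrix of $E^{\rm far}$ is zero for $k\le k_0-3$ and for $k<0$, and it equals $E_k$ for $k\ge k_0$. At most two submatrices remain. Each has expected Frobenius norm $O(w\sqrt\Lambda)$ by Lemma~\ref{lem:entry}.

For $k>k_1$ and $j\in W_k$ we have $s\phi^{j-11w}<N_k\theta^{-12}<1$. By Lemma~\ref{lem:track}(b), $F_0$ vanishes on $W_0\times W_k$. Hence $\sum_{k>k_1}\norm{E_k}\le\sum_{k>k_1}4wN_k\lesssim w$.

For $k\in\cK$ use \eqref{eq:Ek}. The vectors $\lambda$ and $\mathbf1-\lambda$ have squared norm at most $w$. By \eqref{eq:TT} and Lemma~\ref{lem:g}, the first two terms of \eqref{eq:Ek} give operators with expected squared norm $O(w^2\Lambda)$. Lemma~\ref{lem:X} bounds the rest.
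\end{proof}

\subsection{Exact Diagonal and Maximal Block Size}\label{sec:repair}

We now finish the proof of Theorem~\ref{thm:main}. If $s<20\Gamma$, then $s=O(1)$ and identity masks suffice, since $\norm{\alibi-\mathrm{Id}}\le2\phi/(1-\phi)\le2\sigma$. Assume from now on that $s\ge20\Gamma$. We modify $F_0$ into a count function $F$ with $F(i,i)=s$.

\paragraph{Case $D\ge1$: rounding near the diagonal.}
Keep $F=F_0$ for $j-i\ge D$. For $0\le j-i<D$, round $s\phi^{j-i}$ randomly up or down to an integer $F(i,j)$, without bias. Do so independently for $1\le i\le w'$, where $w'$ is the least power of two with $w'\ge D$, and extend with period $w'$. Then $F(i,i)=s$, and all entries are within $\Gamma$ of the target.

For $b-a<D$, the minimality of $D$ gives $\nabla F(a,b)\ge s(1-\phi)^2\phi^{b-a}-4\Gamma\ge0$. For $b-a\ge D$ we have $\nabla F=\nabla F_0\ge0$. Minimality also gives $D\le1+\sigma\ln s$. So $F$ is a count function of width $\sigma\ln s+12w$.

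The error on $0\le j-i<D$ has the form $B_0\otimes\mathrm{Id}+B_1\otimes U$, where $B_0,B_1$ are $w'\times w'$ matrices with independent mean-zero entries in $[-1,1]$. Such matrices have expected norm $O(\sqrt{w'})$ \cite[Theorem 4.4.5]{Ver18}. This is $O(\sqrt{1+\sigma\ln s})$.

\paragraph{Case $D=0$: replacing short intervals.}
Let $\ell$ be the least positive integer with $s(1-\phi^\ell)^2\ge5\Gamma$. By \eqref{eq:D}, $\ell\ge2$. Also $1-\phi^{\ell-1}<\sqrt{5\Gamma/s}\le1/2$, so $\ell\lesssim\sigma\sqrt{\Gamma/s}$. From the multiset of $F_0$, delete all intervals of size less than $2\ell$.

For $t\ge1$, the original multiset has
\[
F_0(i,i)-F_0(i-t,i)-F_0(i,i+t)+F_0(i-t,i+t)
\]
intervals $[a,b]$ with $i-t<a\le i\le b<i+t$. This number is within $4\Gamma$ of $s(1-\phi^t)^2$. The deleted intervals containing $i$ include those counted with $t=\ell$, and they are among those counted with $t=2\ell$. Since $1-\phi^{2\ell}\le4(1-\phi^{\ell-1})$, their number lies between $\Gamma$ and $84\Gamma$.

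Each position was covered at most $s+\Gamma$ times, so it is now covered at most $s$ times. Add singletons until it is covered exactly $s$ times, and let $F$ be the count function of the result. The entries of $F-F_0$ are at most $84\Gamma$ in absolute value, and they vanish for $j-i\ge2\ell$. Hence $F-F_0$ has spectral norm at most $168\,\ell\,\Gamma\lesssim\sigma\Gamma^{3/2}/\sqrt s\lesssim\sigma$.

\paragraph{The masks.}
In both cases Lemma~\ref{lem:count} turns $F$ into $s$ partitions. Their blocks have size less than $\sigma\ln s+12w+1$, which proves \eqref{eq:block}. Let $R$ be the symmetric matrix on $\Z$ with $R_{ij}=F(i,j)-s\phi^{j-i}$ for $i\le j$. Its entries are at most $85\Gamma$ in absolute value, which proves \eqref{eq:max}. Its diagonal is zero, so its norm is at most twice that of its upper triangle. Proposition~\ref{prop:spec} and the two cases give
\begin{equation}\label{eq:ER}
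\E\norm R\le C'\bigl(\sigma\sqrt\Lambda+\sqrt{\sigma\ln s}\bigr).
\end{equation}

It remains to recognize a good outcome. Let $\omega$ be the least power of two exceeding $\sigma(\ln s+18)$. Then $R$ has period $\omega$. Cut it into $\omega\times\omega$ submatrices. Outside the three central block diagonals $F$ vanishes, and the absolute row sums there are $O(\sigma)$. So the principal submatrix $R'$ on $[1,2\omega]$ satisfies
\[
\norm{R'}\le\norm R\le3\norm{R'}+O(\sigma).
\]
Repeat the construction until $\norm{R'}$ is at most twice the bound in \eqref{eq:ER}. By Markov's inequality this takes at most two trials in expectation, and the accepted outcome satisfies \eqref{eq:spec} for every $n$. A trial costs $\mathrm{poly}(s,\sigma)$ operations, because the thinnings are only evaluated at arguments up to $4s+10$. Linking the intervals on $\{1,\dots,n\}$ costs $O(ns)$. This proves Theorem~\ref{thm:main}.\qed

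\begin{remark}\label{rem:small}
For $\sigma<1$, direct rounding is enough. Set $F(i,i)=s$. Off the diagonal, round $x=s\phi^{j-i}$ as in the case $D\ge1$ when $x\ge12$, and put $F(i,j)=0$ otherwise. Then $\nabla F\ge(x-1)-2(x/e+1)\ge0$ when $x\ge12$, and $\nabla F=F\ge0$ otherwise. This gives max-norm error at most $12/s$, expected spectral error $O(1+\sqrt{\sigma\ln s})/s$, and $b_{\max}\le1+\sigma\ln s$.
\end{remark}

\section{Near-Linear Time Approximation Algorithm}

We prove Theorem~\ref{thm:alg}. The algorithm is that of \cite{WW26}, run with our masks.

\paragraph{Running time analysis.}
The row normalization of $P$ cancels in the formula for $\widetilde T^\star$. So we may compute the unnormalized attention numerators and denominators inside each block, add them over all blocks of all masks, and divide. A block $I$ costs $O(d|I|^2)$. Row sums give $\norm\alibi\le1+2\sigma$, and therefore
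\[
\sum_I|I|^2=s\,\mathbf1^\top\wM\mathbf1\le sn(\norm\alibi+\varepsilon_2)\lesssim sn\sigma .
\]

\paragraph{Approximation guarantee.}
Since $P_{ii}\wM_{ii}>0$, the entry $\widetilde T^\star_{ij}$ is a well-defined convex combination of entries of $V$. It satisfies $\sum_kP_{ik}\wM_{ik}(V_{kj}-\widetilde T^\star_{ij})=0$. Consequently
\[
T^\star_{ij}-\widetilde T^\star_{ij}=\frac{\sum_kP_{ik}(\alibi-\wM)_{ik}(V_{kj}-\widetilde T^\star_{ij})}{\sum_kP_{ik}\alibi_{ik}} .
\]
The denominator is at least $\beta_P^\star$. The numerator is at most $2\norm V_{\max}\sum_kP_{ik}|(\alibi-\wM)_{ik}|$ in absolute value. The last sum is at most $\varepsilon_\infty$ because $P$ is row-stochastic, and at most $\varepsilon_2\norm P_{2,\infty}$ by Cauchy--Schwarz.\qed

\section{Bounding the Error from Below}

This section proves Theorem~\ref{thm:lower}. Let $t=\lceil\sigma\rceil$, so that $e^{-2}\le\phi^t\le e^{-1}$, and let $m=\min\{s,\sigma\}$. Relabel the positions as $-t,\dots,n-t-1$. The assumption on $n$ ensures that all positions used below exist. Write $F=s\wM$ and $R=F-s\alibi$. For $i\le j$, the entry $F_{ij}$ counts the blocks containing $[i,j]$, so it can only decrease when $[i,j]$ grows. We also use that the average of a $t\times t$ submatrix of $R$ is at most $\norm R/t$ in absolute value.

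The first lemma proves the two main bounds when $m$ is bounded. After it we may assume that $m$ exceeds a large constant.

\begin{lemma}
$\norm R\gtrsim\sigma$ and $\norm R_{\max}\gtrsim1$.
\end{lemma}
\begin{proof}
Let $j_0=2t+\lceil\sigma\ln(2s)\rceil$, so that $1/(2e)<s\phi^{j_0-2t}\le1/2$. If $F_{0,j_0}\ge1$, then on $[0,t)\times(j_0-t,j_0]$ we have $F\ge1$ and $s\alibi\le1/2$. Otherwise, on $(-t,0]\times[j_0,j_0+t)$ we have $F=0$ and $s\alibi\ge s\phi^{j_0+2t}\ge e^{-9}/2$. In both cases a $t\times t$ submatrix of $R$ has average bounded away from zero.
\end{proof}

\subsection{Spectral Norm}

An average of consecutive rows of $F$ is a step function with few steps. We show that it misses the exponential by a constant amount in each of about $\Lambda$ disjoint windows.

\begin{lemma}\label{lem:step}
Let $u,v$ be functions on $t$ consecutive integers. Suppose that $v(j)-v(j+1)\ge\gamma>0$ throughout, and that the domain splits into at most $q\le t/2$ intervals on which $u$ is constant. Then $\sum_j(u(j)-v(j))^2\ge\gamma^2t^3/(16q^2)$.
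\end{lemma}
\begin{proof}
An interval of size $\ell$ contributes at least $\frac1{2\ell}\sum_{j,j'}(v(j)-v(j'))^2\ge\gamma^2(\ell^3-\ell)/12$. By convexity $\sum\ell^3\ge t^3/q^2$, while $\sum\ell=t\le t^3/(4q^2)$.
\end{proof}

For $j\ge0$ define
\[
u(j)=\frac1t\sum_{-t<i\le0}F_{ij},\qquad v(j)=\frac1t\sum_{-t<i\le0}s\alibi_{ij}=\kappa s\phi^j ,
\]
where $\kappa\in[e^{-2},1]$. Then
\begin{equation}\label{eq:rowavg}
\norm R^2\ge t\sum_{j\ge0}(u(j)-v(j))^2 .
\end{equation}
Moreover, $u(j)\ne u(j+1)$ only if some block containing $0$ ends at $j$.

We may assume that $\norm R\le\sigma\sqrt\Lambda$, since otherwise there is nothing to prove. Consider the integers $k$ for which $N=s\phi^{kt}$ lies in $[\sqrt m,m/120]$. There are $\gtrsim\Lambda$ of them, and each satisfies $2t\le kt\le\sigma\ln s$. Every entry of $F$ on $[0,t)\times(kt-t,kt]$ is at least $F_{0,kt}$. Averaging over this square gives
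\[
F_{0,kt}\le e^4N+\sqrt\Lambda\le(e^4+1)N .
\]
So $[kt,kt+t)$ splits into at most $1+F_{0,kt}\le60N\le t/2$ intervals on which $u$ is constant. On this window, $v(j)-v(j+1)\gtrsim N/\sigma$. By Lemma~\ref{lem:step}, the window contributes $\gtrsim\sigma$ to the sum in \eqref{eq:rowavg}. The windows are disjoint, so $\norm R^2\gtrsim\sigma^2\Lambda$.

\paragraph{Arbitrary weights.}
Let $\wM$ be any real linear combination of $s\le\sigma/4$ block masks, and define $F,R,u,v$ as before. Only $s$ blocks contain $0$. So $[0,t)$ splits into at most $s+1\le t/2$ intervals on which $u$ is constant. Lemma~\ref{lem:step} with $\gamma\gtrsim s/\sigma$ gives $\sum_{0\le j<t}(u(j)-v(j))^2\gtrsim\sigma$. Hence $\norm R_{\max}\gtrsim1$, and $\norm R\gtrsim\sigma$ by \eqref{eq:rowavg}. This argument does not need $m$ to be large, and it proves the last sentence of Theorem~\ref{thm:lower}.

\begin{remark}\label{rem:huge}
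For every integer $S\ge16$, the second term of \eqref{eq:spec} is necessary for some $s\in(S,2S]$. There are $\gtrsim\sigma\ln S$ integers $k$ with $x=\phi^k\in[1/S,1/2]$. For each of them, the average of $\cos(2\pi sx)$ over $s\in(S,2S]$ is at most $1/(2Sx)\le1/2$. Since $\operatorname{dist}(y,\Z)^2\ge(1-\cos2\pi y)/(2\pi^2)$, some such $s$ has $\sum_k\operatorname{dist}(s\phi^k,\Z)^2\gtrsim\sigma\ln s$. A sum of masks has integer entries. So for this $s$, and $n$ as in Theorem~\ref{thm:lower}, the first row of $R$ has norm $\gtrsim\sqrt{\sigma\ln s}$.
\end{remark}

\subsection{Max-Norm}

We use the classical lower bound for planar discrepancy.

\begin{theorem}[Schmidt \cite{Sch72}]\label{thm:schmidt}
For any $N\ge2$ points in $[0,1]^2$, counted with multiplicity, there are $x,y\in[0,1]$ such that the number of points in $[0,x]\times[0,y]$ differs from $Nxy$ by at least $c\ln N$.
\end{theorem}

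Let $\rho=\norm R_{\max}$. Let $j_0\ge0$ be least with $s\phi^{j_0}\le m$, and put $\nu=s\phi^{j_0}(1-\phi^t)^2\in[m/7,m]$. Define
\[
x_i=\frac{\phi^{-i}-\phi^t}{1-\phi^t}\quad(-t\le i\le0),\qquad
y_j=\frac{\phi^{j-j_0}-\phi^t}{1-\phi^t}\quad(j_0\le j\le j_0+t).
\]
The $x_i$ increase from $0$ to $1$, and the $y_j$ decrease from $1$ to $0$. All steps have size at most $2/\sigma$. For every block $[a,b]$ with $-t<a\le0$ and $j_0\le b<j_0+t$, place a point at $(x_a,y_b)$. Let $N$ be the number of points. The number of points in $[0,x_i]\times[0,y_j]$ is
\[
F_{ij}-F_{-t,j}-F_{i,j_0+t}+F_{-t,j_0+t}.
\]
This is within $4\rho$ of $s(\phi^{-i}-\phi^t)(\phi^j-\phi^{j_0+t})=\nu x_iy_j$. In particular $|N-\nu|\le4\rho$.

Rounding an arbitrary $(x,y)$ down to the grid does not change the count, and changes $\nu xy$ by at most $4\nu/\sigma\le4$. So every anchored box has discrepancy at most $8\rho+4$. If $\rho>\nu/8$, then $\rho\gtrsim m\ge\Lambda$. Otherwise $N\ge m/14$, and Theorem~\ref{thm:schmidt} gives $8\rho+4\ge c\ln(m/14)$. Since $m$ is large, $\rho\gtrsim\Lambda$. This completes the proof of Theorem~\ref{thm:lower}.\qed

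\section{Generality: Low-Discrepancy Masks beyond ALiBi}

\emph{What is specific to ALiBi.} The construction of Section~\ref{sec:upper} uses the factorization $\phi^{j-i}=\phi^{-i}\phi^j$, which lets one thinning rate serve all right endpoints. Together with translation invariance and exponential decay, this yields the sharp logarithms and the independence of $n$.

\emph{What extends.} A max-norm rate close to $1/s$ holds for every bias that is a mixture of block masks. One example is the logarithmic KERPLE bias \cite{CFRR22}, which is written as such a mixture in \cite{WW26}. The rate obtained there is $\sqrt{\log n/s}$.

\begin{proposition}\label{prop:general}
Let $L=\E M$ for some distribution over $n\times n$ block masks. For every $s$ there are $s$ block masks whose mean satisfies $\norm{L-\wM}_{\max}\le C\ln^{3/2}(2ns)/s$.
\end{proposition}
\begin{proof}
We use \cite[Theorem 1]{ABN18}: for every Borel probability measure $\pi$ on $[0,1]^2$ and every $N\ge2$, there are $N$ points such that every anchored box $A$ contains $N\pi(A)$ of them, up to an error of $C_0\ln^{3/2}N$.

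For each interval $[a,b]$, put mass $\frac1n\Pr[[a,b]\text{ is a block of }M]$ at $(\frac a{n+1},1-\frac b{n+1})$. These masses sum to at most $1$; put the remainder at $(1,1)$. For $i\le j$, the box $A_{ij}=[0,\frac i{n+1}]\times[0,1-\frac j{n+1}]$ then has measure $L_{ij}/n$.

Let $\Gamma_0=\lceil C_0\ln^{3/2}(2ns)\rceil$. We may assume that $s'=s-\Gamma_0\ge2$, as the claim is otherwise trivial. Take $N=ns'$ points as above. Turn each point $(x,y)$ into the possibly empty interval $\{1\le k\le n:x\le\frac k{n+1}\le1-y\}$. This interval contains $[i,j]$ exactly when $(x,y)\in A_{ij}$. So the number of intervals containing $[i,j]$ is within $\Gamma_0$ of $s'L_{ij}$. In particular, each position is covered at most $s$ times. Add singletons until it is covered exactly $s$ times, and link the intervals as in Lemma~\ref{lem:count}. The error is at most $2\Gamma_0/s$.
\end{proof}

\section{Related Work}

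The approximation of a positional bias by block masks, and the resulting attention algorithm, are due to Wolfson and Wagner \cite{WW26}. Their masks come from random binning \cite{RR07}. The Mondrian kernel \cite{BLGRT16} is another representation of the Laplace kernel by independent random partitions, and it also converges at rate $s^{-1/2}$. Quasi-Monte Carlo methods have been used to accelerate random feature maps \cite{ASYM16,HH25}. Those works do not produce binary block masks.

Several of our tools adapt classical ideas. Decomposing a matrix through its mixed differences is standard for Monge, Kalmanson and Robinson matrices \cite{RW95,CDW18}. Balanced splitting along a binary tree is the mechanism behind the van der Corput set (see \cite{Mat99}) and Owen's scrambled nets \cite{Owe95}. Dependent rounding was used to construct low-discrepancy sets by Doerr and Gnewuch \cite{DG08}. Inequality \eqref{eq:TT} is the simplest form of the Cotlar--Stein almost-orthogonality argument. Our max-norm lower bound is a reduction to Schmidt's theorem \cite{Sch72}. Our spectral lower bound adds squared errors over logarithmically many scales, in the spirit of Roth \cite{Rot54}.

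Proposition~\ref{prop:general} is a direct application of the theorem of Aistleitner, Bilyk and Nikolov \cite{ABN18}. That theorem rests on an $O(\log^{3/2}N)$ bound for Tusn\'ady's problem in the plane, which a recent preprint of Wei \cite{Wei26} shows to be tight. So a better general coloring bound cannot yield the single logarithm in \eqref{eq:max}.

\section{Conclusions and Limitations}

Choosing the masks jointly improves the convergence to the ALiBi matrix from $s^{-1/2}$ to nearly $s^{-1}$, and removes the context length from the error. The factors that remain, $\Lambda$ in the max-norm and $\sqrt\Lambda$ in the spectral norm, are unavoidable for a mean of block masks.

Our results are asymptotic. The constants are large and not optimized, and we report no experiments. Unlike the estimator of \cite{WW26}, ours is not exactly unbiased. Theorem~\ref{thm:lower} limits representations by masks, and is not a lower bound on the time needed for attention. If biased local attention is allowed, truncating $\alibi$ to a band of width $\sigma\ln(1/\varepsilon)$ already gives entrywise error $\varepsilon$. We leave open the exact rates for masks with unequal weights, and whether the dependence on $n$ can be removed from Proposition~\ref{prop:general}.

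\end{document}
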